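\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\mo}{\mathfrak}
\newcommand{\lan}{\mathcal{L}}
\newcommand{\sm}{\mathord{\smallsmile}}
\newcommand{\fr}{\mathord{\smallfrown}}
\newcommand{\con}{\mathord{\circ_{\smallsmile}}}
\newcommand{\inc}{\mathord{\bullet_{\smallsmile}}}
\newcommand{\dtr}{\mathord{\circ_{\smallfrown}}}
\newcommand{\und}{\mathord{\bullet_{\smallfrown}}}
\newcommand{\cn}{{\sim}}
\newcommand{\Ng}{\mathsf{N}}
\newcommand{\ab}{\mathsf{above}}
\newcommand{\nb}{\mathsf{notbelow}}
\newcommand{\adm}{\mathsf{adm}}
\renewcommand{\phi}{\varphi}

\swapnumbers
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
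\newtheorem{corollary}[definition]{Corollary}

\title{Second-order characterization results\\ for restorative modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Each of the 64 restorative similarity types satisfies a Van Benthem theorem. We determine which of them satisfy a Janin--Walukiewicz theorem. For 57 types, the fragment of monadic second-order logic preserved by simulations is the extension of the modal language by fixpoints of monotone formulas. For two types this extension is too weak, but the fragment is captured by a decidable set of $\mu$-calculus formulas. For the remaining five, no recursively enumerable set of $\mu$-calculus formulas captures it. The classification holds both over all Kripke models and over finite ones. Over all models, preservation of $\mu$-calculus formulas is $\Pi^1_1$-hard for the last five types.
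\end{abstract}

\section{Introduction}

Van Benthem's theorem identifies modal logic with the bisimulation-invariant part of first-order logic~\cite{Ben76}. Its second-order companion, due to Janin and Walukiewicz, identifies the modal $\mu$-calculus with the bisimulation-invariant part of monadic second-order logic (MSO)~\cite{JW96}. So, modulo bisimulation, quantifying over sets amounts to adding fixpoints.

De Groot, Marcos and Stefanes~\cite{GMS25} recently proved the first of these theorems for a family of modal logics that lack classical negation. Here we settle the second for the same family. Their first-order result is uniform across the family, whereas at second order three different things can happen.

\paragraph{Restorative modal logics.}
These logics extend positive logic with any choice of six unary modalities. Two of them are subclassical negations, the paraconsistent $\sm$ and the paracomplete $\fr$. The other four record whether these negations behave classically on a given formula: consistency $\con$, inconsistency $\inc$, determinedness $\dtr$ and undeterminedness $\und$~\cite{Mar05}. For each set $\Lambda$ of modalities, a notion of $\Lambda$-simulation is given in~\cite{GMS25}, and the language $\lan_\Lambda$ is shown to be the fragment of first-order logic preserved by it. This continues work on positive modal logic~\cite{KR97} and on essence and accident~\cite{Fan15}. For a general treatment of compound modalities over a Boolean base, see~\cite{DY26}.

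\paragraph{Fixpoints.}
The Janin--Walukiewicz theorem has been extended to finite models~\cite{CDK25} and to a range of coalgebraic $\mu$-calculi with monotone modalities~\cite{ESV17}. Syntactic descriptions are also known for the $\mu$-calculus formulas that are monotone, preserved under substructures, continuous or additive~\cite{DH00,FV18}. For basic modal formulas, such properties are typically decidable and transfer to finite models~\cite{BCY26}. The restoration modalities are not covered by this work. They are neither monotone nor antitone, so it is not clear in advance how much recursion they support.

\paragraph{Gluing conditions.}
A second difficulty lies in the simulations. An ordinary simulation compares successors of one world with successors of another. The condition for a restoration modality may instead be met by comparing a world with \emph{its own} successor, an alternative called a gluing condition in~\cite{GMS25}. An automaton running on a tree cannot make such a comparison. We shall see that in some cases it can be reduced to finitely many tests, while in others it suffices to build a grid.

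\paragraph{Contributions.}
Let $\mu\lan_\Lambda$ be the extension of $\lan_\Lambda$ by least and greatest fixpoints of monotone formulas. We prove the following trichotomy, over all models as well as over finite models (Theorem~\ref{thm:main}).
\begin{itemize}
\item For all but seven of the 64 types, $\mu\lan_\Lambda$ is exactly the fragment of MSO preserved by $\Lambda$-simulations. This includes every type that contains the consistency connective.
\item For $\{\inc\}$ and $\{\dtr\}$, the preserved fragment is strictly larger than $\mu\lan_\Lambda$. Still, it is decidable whether a $\mu$-calculus formula belongs to it.
\item For $\{\inc,\dtr\}$, $\{\inc,\fr\}$, $\{\inc,\fr,\dtr\}$, $\{\sm,\dtr\}$ and $\{\sm,\inc,\dtr\}$, no recursively enumerable set of $\mu$-calculus formulas captures the preserved fragment.
\end{itemize}
In the last case preservation over all models is $\Pi^1_1$-hard. Hence no logic with an enumerable syntax and decidable model checking captures the fragment over all models, although its first-order part is simply $\lan_\Lambda$.

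\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} recalls simulations and introduces the fixpoint languages. Section~\ref{sec:neg} treats the two negations, and Section~\ref{sec:con} all types containing $\con$. Section~\ref{sec:inc} concerns $\inc$ on its own, and Section~\ref{sec:wild} contains the reduction from tiling problems. The remaining types follow by duality. We assemble the classification in Section~\ref{sec:main} and list some questions in Section~\ref{sec:conc}.

\section{Restorative modal logics with fixpoints}\label{sec:prelim}

\subsection{Simulations}

A \emph{Kripke model} consists of a nonempty set $W$, a relation $R\subseteq W\times W$, and a truth set for each of countably many propositional letters. We write $R[w]$ for the set of successors of $w$, and $R^=[w]$ for $R[w]\cup\{w\}$. Classical negation is written $\cn$, and $\Box^*$ is the box of the reflexive-transitive closure of $R$. Connectives are applied to sets of worlds as well as to formulas. The six modalities are
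\begin{align*}
\sm\phi&:=\Diamond\cn\phi, & \con\phi&:=\cn\phi\vee\Box\phi, & \inc\phi&:=\phi\wedge\Diamond\cn\phi,\\
\fr\phi&:=\Box\cn\phi, & \dtr\phi&:=\phi\vee\Box\cn\phi, & \und\phi&:=\cn\phi\wedge\Diamond\phi.
\end{align*}
A \emph{restorative similarity type}, or \emph{type}, is a set $\Lambda$ of these modalities. The language $\lan_\Lambda$ is built from letters, $\top$ and $\bot$ using $\wedge$, $\vee$ and the members of $\Lambda$.

\begin{definition}[\cite{GMS25}]
A relation $S$ on a model is a \emph{$\Lambda$-simulation} if, whenever $wSv$, every letter true at $w$ is true at $v$, and the following holds for each modality in $\Lambda$:
\begin{center}
\begin{tabular}{ll}
(Sim$\sm$) & for each $s\in R[w]$, some $t\in R[v]$ has $tSs$;\\
(Sim$\fr$) & for each $t\in R[v]$, some $s\in R[w]$ has $tSs$;\\
(Sim$\inc$) & for each $s\in R[w]$, either $wSs$, or some $t\in R[v]$ has $tSs$;\\
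(Sim$\dtr$) & for each $t\in R[v]$, either $tSv$, or some $s\in R[w]$ has $tSs$;\\
(Sim$\con$) & for each $t\in R[v]$, either $vSt$, or $vSw$ and some $s\in R[w]$ has $sSt$;\\
(Sim$\und$) & for each $s\in R[w]$, either $sSw$, or $vSw$ and some $t\in R[v]$ has $sSt$.
\end{tabular}
\end{center}
With $\Lambda$ understood, we write $w\le v$, and say that $w$ is \emph{below} $v$, if some $\Lambda$-simulation contains $(w,v)$. Worlds of different models are compared in the disjoint union. Two worlds are \emph{equivalent} if each is below the other. \emph{Upsets} and \emph{downsets} always refer to $\le$.
\end{definition}

Note that (Sim$\sm$) implies (Sim$\inc$), and (Sim$\fr$) implies (Sim$\dtr$). The next lemma is the infinitary version of \cite[Theorem~6.4]{GMS25}.

\begin{lemma}\label{lem:inf}
Let $\lan^\infty_\Lambda$ extend $\lan_\Lambda$ with arbitrary conjunctions and disjunctions. Then $w\le v$ iff every $\lan^\infty_\Lambda$-formula true at $w$ is true at $v$. Consequently $\le$ is a preorder and a $\Lambda$-simulation, bisimilar worlds are equivalent, and the upsets of a model are exactly its $\lan^\infty_\Lambda$-definable sets.
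\end{lemma}
\begin{proof}
Infinite conjunctions and disjunctions do not affect the inductive proof that simulations preserve truth \cite[Lemma~4.2]{GMS25}. For the converse, let $\sqsubseteq$ be inclusion of $\lan^\infty_\Lambda$-theories. In a given model the sets $A_x=\{y\mid x\sqsubseteq y\}$ and $B_x=\{y\mid y\not\sqsubseteq x\}$ are definable. Let $w\sqsubseteq v$. If $s\in R[w]$ then $w\in\sm B_s$, and if also $w\not\sqsubseteq s$ then $w\in\inc B_s$. Transferring these facts to $v$ gives (Sim$\sm$) and (Sim$\inc$), when the modality is in $\Lambda$. If $\con\in\Lambda$, $t\in R[v]$ and $v\not\sqsubseteq t$, then $v$ lies in neither $\con A_v$ nor $\con B_t$. The same then holds for $w$, which gives (Sim$\con$). The other cases are dual.
\end{proof}

An MSO-formula $\alpha(x)$ has one free individual variable and may quantify over worlds and sets of worlds. It is \emph{preserved by $\Lambda$-simulations} if $\mo M\Vdash\alpha[w]$ and $w\le v$ imply $\mo N\Vdash\alpha[v]$, for all models $\mo M$ and $\mo N$ containing $w$ and $v$, respectively. Preservation \emph{over finite models} restricts this to finite $\mo M$ and $\mo N$. A preserved formula is bisimulation-invariant, and a bisimulation-invariant formula is preserved iff its truth set is always an upset.

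Making a letter false everywhere does not destroy a simulation. So when we study a formula with letters in a finite set $P$, we may assume that all other letters are false everywhere.

\subsection{Fixpoints}

By a \emph{$\mu$-formula} we mean a formula of the usual modal $\mu$-calculus. We use its standard theory~\cite{BW18}: the translation into MSO, the correspondence with parity automata and equation systems, and evaluation games, in which the verifier Eloise wins positionally wherever she wins. Validity is decidable and the finite model property holds. In particular, $\mu$-formulas that agree on finite models agree on all models. We also need the following results.
\begin{enumerate}
\item[(JW)] Every bisimulation-invariant MSO-formula is equivalent to a $\mu$-formula~\cite{JW96}. The same is true when both invariance and equivalence are restricted to finite models~\cite{CDK25}.
\item[(Ly)] A $\mu$-formula that is monotone in a letter is equivalent to one that is positive in that letter~\cite{DH00}.
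\end{enumerate}

\begin{definition}
The language $\mu\lan_\Lambda$ has the formation rules of $\lan_\Lambda$ and one more: if $\phi\in\mu\lan_\Lambda$ is monotone in the letter $X$ on all models, then $\mu X.\phi$ and $\nu X.\phi$ belong to $\mu\lan_\Lambda$. They denote the least and the greatest fixpoint.
\end{definition}

Monotonicity of a $\mu$-formula $\phi(X)$ amounts to validity of $\phi(X\wedge Y)\to\phi(X)$, and the positive equivalent given by (Ly) can be found by search. By induction, $\mu\lan_\Lambda$ is a decidable language with a computable translation into the $\mu$-calculus.

\begin{proposition}[Adequacy]\label{prop:adeq}
Every formula of $\mu\lan_\Lambda$ is preserved by $\Lambda$-simulations.
\end{proposition}
\begin{proof}
We use induction, and only fixpoints need attention. If $X$ is reinterpreted as an upset $A$, then $\le$ remains a simulation, so $\phi(A)$ is an upset. Upsets are closed under unions and intersections, so all approximants of $\mu X.\phi$ and $\nu X.\phi$ are upsets.
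\end{proof}

\begin{remark}[Duality]\label{rem:dual}
Obtain $\Lambda^d$ from $\Lambda$ by exchanging $\sm$ with $\fr$, $\con$ with $\und$, and $\inc$ with $\dtr$. Then $S$ is a $\Lambda$-simulation iff $S^{-1}$ is a $\Lambda^d$-simulation on the model with all letters complemented. Hence $\phi(\vec p)$ is preserved by $\Lambda$-simulations iff $\cn\phi(\cn\vec p)$ is preserved by $\Lambda^d$-simulations. Up to equivalence, this operation maps $\mu\lan_\Lambda$ onto $\mu\lan_{\Lambda^d}$. All results below therefore pass from $\Lambda$ to $\Lambda^d$.
\end{remark}

\section{Negative modalities}\label{sec:neg}

In this section $\Lambda\subseteq\{\sm,\fr\}$. There are no gluing conditions, and we can adapt the automata-theoretic method of D'Agostino and Hollenberg~\cite{DH00}.

Define \emph{ascending} formulas $\beta$ and \emph{descending} formulas $\delta$, each with their own sort of bound variables, by
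\begin{align*}
\beta&::=\top\mid\bot\mid p\mid X\mid\beta\wedge\beta\mid\beta\vee\beta\mid\mu X.\beta\mid\nu X.\beta\mid[\Diamond\delta]_{\sm}\mid[\Box\delta]_{\fr},\\
\delta&::=\top\mid\bot\mid\cn p\mid Y\mid\delta\wedge\delta\mid\delta\vee\delta\mid\mu Y.\delta\mid\nu Y.\delta\mid[\Box\beta]_{\sm}\mid[\Diamond\beta]_{\fr}.
\end{align*}
A bracketed item is present only if its subscript belongs to $\Lambda$. Negation exchanges the two sorts. Replacing each descending subformula by its negation turns an ascending formula into an equivalent formula of $\mu\lan_\Lambda$, in which every variable lies under an even number of negative modalities within its binder.

\begin{proposition}\label{prop:neg}
Let $\Lambda\subseteq\{\sm,\fr\}$. From a $\mu$-formula $\phi$ one can compute an ascending formula $\phi^\Lambda$ that is equivalent to $\phi$ whenever $\phi$ is preserved by $\Lambda$-simulations over finite models.
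\end{proposition}
\begin{proof}
Let $P$ be the set of letters of $\phi$. By~\cite{JW95}, $\phi$ is effectively equivalent to a parity automaton of the following kind. Each state $q$ has a set $\Delta(q)$ of pairs $(c,B)$, with $c\subseteq P$ and $B$ a set of states. At position $(x,q)$, Eloise picks $(c,B)\in\Delta(q)$ such that $c$ is the set of letters true at $x$, and a subset of $R[x]\times B$ that projects onto both factors. Her opponent picks the next position from that subset.

If $\phi$ is unsatisfiable, put $\phi^\Lambda=\bot$. Otherwise delete the states that accept nothing, together with all pairs that mention them. For each remaining state $b$, fix a finite rooted model $\mo N_b$ accepted from $b$.

Form a new automaton with states $q^0$ and $q^1$, both with the priority of $q$, and with transitions
\begin{align*}
q^0&\mapsto\bigvee_{(c,B)\in\Delta(q)}\ \bigwedge_{p\in c}p\wedge\Big[\bigwedge_{b\in B}\Diamond b^1\Big]_{\sm}\wedge\Big[\Box\bigvee_{b\in B}b^1\Big]_{\fr},\\
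q^1&\mapsto\bigvee_{(c,B)\in\Delta(q)}\ \bigwedge_{p\in P\setminus c}\cn p\wedge\Big[\Box\bigvee_{b\in B}b^0\Big]_{\sm}\wedge\Big[\bigwedge_{b\in B}\Diamond b^0\Big]_{\fr}.
\end{align*}
It starts in the $0$-copy of the old initial state. The usual elimination of states respects the two sorts, and yields an ascending formula $\phi^\Lambda$. A winning strategy for the old automaton gives one for the new, so $\phi$ entails $\phi^\Lambda$.

Conversely, let $\phi^\Lambda$ hold at $v$ in a finite model $\mo M$, and fix a positional winning strategy. We build a finite model $\mo N$ from the winning positions $(x,q^i)$ and the models $\mo N_b$. If the strategy picks $(c,B)$ at $(x,q^i)$, then the letters true there are those in $c$. The successors of $(x,q^i)$ are the positions $(y,b^{1-i})$ that can come next under the strategy, and also the root of $\mo N_b$ for each $b\in B$ that occurs in none of these. Eloise wins the game of the old automaton on $\mo N$ by pairing each successor with its state. So $\phi$ holds at the initial position $w$.

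Put $(x,q^0)\,S\,x$ and $x\,S\,(x,q^1)$ for all winning positions. This relation preserves letters. Suppose $\sm\in\Lambda$. The diamonds ensure that no root was attached to $(x,q^0)$, so each of its successors $(y,b^1)$ is matched by $y\in R[x]$. The box ensures that each $y\in R[x]$ is matched by a successor $(y,b^0)$ of $(x,q^1)$. Thus (Sim$\sm$) holds, and (Sim$\fr$) is symmetric. Hence $w\le v$, and preservation gives $\mo M,v\Vdash\phi$. So $\phi$ and $\phi^\Lambda$ agree on finite models, and therefore on all.
\end{proof}

\section{Consistency and the recovery of classical negation}\label{sec:con}

Throughout this section $\con\in\Lambda$, and a finite set $P$ of letters is fixed. Call a world \emph{consistent} if it is below all of its successors, and let $I$ be the set of consistent worlds. It is the intersection of the sets $\con A$ over all upsets $A$. So $I$ is an upset, and hence it is closed under $R$.

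We show that there are only finitely many consistent worlds up to equivalence, and that at all other worlds classical negation can be defined by means of a fixpoint.

\begin{lemma}\label{lem:Phi}
There is a finite set $\Phi$ with $P\subseteq\Phi\subseteq\lan_\Lambda$ such that, in every model:
\begin{enumerate}
\item[(a)] $I$ is the truth set of $\Box^*\kappa$, where $\kappa:=\bigwedge_{\phi\in\Phi}\con\phi$;
\item[(b)] for $x,y\in I$, we have $x\le y$ iff every member of $\Phi$ true at $x$ is true at $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a model \emph{persistent} if the truth set of every $\lan_\Lambda$-formula is closed under $R$. Let $-A=\Box^*\cn A$ be the negation of the Heyting algebra of $R$-closed sets. If $A$ is the truth set of an $\lan_\Lambda$-formula in a persistent model, then for the modalities belonging to $\Lambda$ we have
\begin{gather*}
\con A=W,\qquad\inc A=\emptyset,\qquad\und A=\emptyset,\\
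\sm A=\sm\bot\cap-A,\qquad\fr A=\fr\top\cup-A,\qquad\dtr A=A\cup-A.
\end{gather*}
The first two equations and the inclusions from right to left are immediate. A world of the $R$-closed set $\und A$ would have a successor in $A$, hence outside $\und A$. The sets $\sm A$ and $\dtr A\setminus A$ are $R$-closed and disjoint from $A$, so they lie in $-A$. Finally, since $\fr A$ is $R$-closed, no world of $A$ can be reached from $x\in\fr A$ in one or more steps. If $x$ has a successor, then also $x\notin A$, because $A$ is $R$-closed.

Over persistent models, each $\lan_\Lambda$-formula is thus equivalent to a term in $\top,\bot,\wedge,\vee,-$ over finitely many generators, namely the letters in $P$ and, when available, $\sm\bot$ and $\fr\top$. By Glivenko's theorem, classically equivalent terms have intuitionistically equivalent negations. So there are finitely many negated terms up to equivalence, and hence finitely many terms. Choose a finite set $\Phi_0\supseteq P\cup\{\top,\bot\}$ of representatives for $\lan_\Lambda$ over persistent models.

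That the truth sets of $\Phi_0$ are closed under $\wedge$, $\vee$ and $\Lambda$ is a first-order statement. By compactness, it follows from $R$-closure of the truth sets of some finite $\Phi$ with $\Phi_0\subseteq\Phi\subseteq\lan_\Lambda$. In a model where these are $R$-closed, every $\lan^\infty_\Lambda$-formula has the truth set of a member of $\Phi_0$. By Lemma~\ref{lem:inf}, all worlds of such a model are consistent and $\le$ is determined by $\Phi$. This applies to the submodel on the worlds satisfying $\Box^*\kappa$. Conversely, consistent worlds satisfy $\Box^*\kappa$, since they satisfy $\kappa$ and $I$ is $R$-closed.
\end{proof}

\begin{lemma}\label{lem:N}
Some formula $\iota\in\mu\lan_\Lambda$ defines $I$. For each $\psi\in\mu\lan_\Lambda$, possibly with letters outside $P$, some $\Ng\psi\in\mu\lan_\Lambda$ is equivalent to $\iota\vee\cn\psi$. If $\Lambda$ contains $\inc$ or $\und$, then $\cn\iota$ is also definable in $\mu\lan_\Lambda$.
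\end{lemma}
\begin{proof}
For fresh $X$, the formula $X\wedge\con(\psi\wedge X)$ is equivalent to $X\wedge(\cn\psi\vee\Box(\psi\wedge X))$, so it is monotone in $X$. Its fixpoints are the sets $X$ for which $\psi\wedge X$ is $R$-closed. Therefore
\[
\mathsf C\psi:=\nu X.\,X\wedge\con(\psi\wedge X)\qquad\text{is equivalent to}\qquad\cn\psi\vee\Box^*\psi.
\]
Let $\Phi'=\Phi\cup\{\kappa\}$. A world $x$ lies outside $I$ iff some $\chi\in\Phi'$ is true at $x$ and false at a reachable world: for $x\notin I$, take $\chi\in\Phi$ if $\kappa$ fails at $x$, and $\chi=\kappa$ otherwise. So we may put
\[
\iota:=\bigwedge_{\chi\in\Phi'}\mathsf C\chi,\qquad\qquad\Ng\psi:=\iota\vee\bigwedge_{\chi\in\Phi'}\mathsf C(\psi\wedge\chi).
\]
Indeed, if $\psi$ is false at $x$ then every $\mathsf C(\psi\wedge\chi)$ is true there. If $\psi$ is true and $\mathsf C\chi$ is false at $x$, then $\mathsf C(\psi\wedge\chi)$ is false there.

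For the last claim, $\inc\psi$ is equivalent to $\und\con\psi$, so $\inc$ is available in both cases. The formula $\bigvee_{\phi\in\Phi}\inc\phi\vee X\vee\inc\Ng X$ is equivalent to $\cn\kappa\vee X\vee\Diamond(\cn\iota\wedge X)$. It is monotone in $X$, and by Lemma~\ref{lem:Phi}(a) its least fixpoint is $\cn\iota$.
\end{proof}

Thus $\Ng$ is antitone, and it is classical negation outside $I$. We also have the monotone operator $\boxdot\psi:=\psi\wedge\con\psi$, which is equivalent to $\psi\wedge\Box\psi$.

By Lemma~\ref{lem:Phi}, the consistent worlds fall into finitely many equivalence classes, each defined by a $\mu$-formula. Using the finite model property, fix a finite model $\mo C$ that consists of consistent worlds and meets every class.

\begin{lemma}\label{lem:tests}
For each $c\in\mo C$ there are formulas $\ab_c$ and $\nb_c$ in $\mu\lan_\Lambda$ that hold at a world $x$ iff $c\le x$ and iff $x\not\le c$, respectively.
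\end{lemma}
\begin{proof}
Let $\ab_c$ be the conjunction of $\iota$ and the members of $\Phi$ true at $c$. Let $\Theta$ consist of $\Phi$, all formulas $\star\bigvee_{e\in E}\ab_e$ with $\star\in\Lambda$ and $E\subseteq\mo C$, and also $\cn\iota$ if $\Lambda$ contains $\inc$ or $\und$. Let $\nb_c$ be the disjunction of the members of $\Theta$ that fail at $c$. By adequacy, it fails at every $x\le c$.

Conversely, suppose it fails at $x$. If $x\in I$, then $x\le c$ by Lemma~\ref{lem:Phi}(b). If $x\notin I$, then $\inc,\und\notin\Lambda$, and we check that adding $(x,c)$ to $\le$ gives a simulation. Letters are preserved, and (Sim$\con$) holds because $c$ is consistent. If $\sm\in\Lambda$, then $\sm\bigvee_{t\in R[c]}\ab_t$ fails at $c$, hence at $x$, and this is (Sim$\sm$). If $\fr\in\Lambda$ and $t\in R[c]$, then $\fr\ab_t$ fails at $c$, hence at $x$, so $t$ is below a successor of $x$. If $\dtr\in\Lambda$, $t\in R[c]$ and $t\not\le c$, then $\dtr\ab_t$ yields the same conclusion.
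\end{proof}

The ordinary diamond need not be definable, even outside $I$. We therefore adjust the accessibility relation, without affecting simulations, so that its diamond becomes definable.

\begin{definition}
Let $x\notin I$ be a world of a model $\mo M$. A world $c\in\mo C$ is \emph{admissible} for $x$ if
\begin{enumerate}
\item[(i)] $c$ is above some world of $R^=[x]$, and above some world of $R[x]$ in case $\sm\in\Lambda$; and
\item[(ii)] in case $\Lambda$ contains $\fr$, $\dtr$ or $\und$, the world $c$ is below some world of $R[x]$.
\end{enumerate}
Define $Z\subseteq W\setminus I$ as follows. If $\sm\in\Lambda$, it is empty. If $\sm,\fr\notin\Lambda$, it is $W\setminus I$. Otherwise it consists of those $x\notin I$ that are below one of their consistent successors. The model $\mo M^\sharp$ is obtained from $\mo M\uplus\mo C$ by changing the successors of each $x\notin I$: we delete the consistent ones, add all admissible $c$, and add $x$ itself if $x\in Z$.
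\end{definition}

\begin{lemma}\label{lem:sharp}
Every world of $\mo M$ is equivalent to its copy in $\mo M^\sharp$.
\end{lemma}
\begin{proof}
Let $A$ be an upset of $\mo M\uplus\mo C$ and $\star\in\Lambda$. Whether $x\in\star A$ depends only on whether $x\in A$ and on one further condition. This is $R[x]\subseteq A$ for $\sm$; $R^=[x]\subseteq A$ for $\con$ and $\inc$; $R[x]\cap A\neq\emptyset$ for $\fr$; and $R^=[x]\cap A\neq\emptyset$ for $\dtr$ and $\und$. By (i), (ii) and the choice of $Z$, the added successors do not affect this condition. Nor do the deletions, since each deleted successor is equivalent to an admissible world. By induction, $\lan^\infty_\Lambda$-formulas have the same truth sets in $\mo M\uplus\mo C$ and in $\mo M^\sharp$. Now apply Lemma~\ref{lem:inf}.
\end{proof}

\begin{lemma}\label{lem:diamond}
For each $c\in\mo C$, some $\adm_c\in\mu\lan_\Lambda$ holds at $x\notin I$ iff $c$ is admissible for $x$. There is also a monotone operator $\Diamond^\sharp$, definable in $\mu\lan_\Lambda$, such that $\Diamond^\sharp A$ agrees outside $I$ with $\Diamond(A\setminus I)\cup(A\cap Z)$ for every set $A$.
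\end{lemma}
\begin{proof}
We work at a world $x\notin I$. Condition (i) is expressed by $\Ng{\boxdot}\nb_c$, or by $\sm\nb_c$ if $\sm\in\Lambda$. As $\ab_c$ is false at $x$, condition (ii) is expressed by any of $\Ng\fr\ab_c$, $\Ng\dtr\ab_c$ and $\und\ab_c$. For $\Diamond^\sharp$ we distinguish three cases.

\smallskip\noindent\textit{Case 1: $\sm\in\Lambda$.} Take $\Diamond^\sharp\psi:=\sm\Ng\psi$.

\smallskip\noindent\textit{Case 2: $\sm,\fr\notin\Lambda$.} Take $\Diamond^\sharp\psi:=\Ng{\boxdot}\Ng\psi$.

\smallskip\noindent\textit{Case 3: $\sm\notin\Lambda$ and $\fr\in\Lambda$.} For $G\subseteq\mo C$ let
\[
\chi_G:=\bigwedge_{c\in G}\nb_c,\qquad\gamma_G:=\bigwedge_{c\in G}\Ng\fr\ab_c\wedge\bigwedge_{c\notin G}\fr\ab_c,
\]
and take
\[
\Diamond^\sharp\psi:=\bigvee_{G\subseteq\mo C}\gamma_G\wedge\big(\Ng\fr(\psi\wedge\chi_G)\vee\Ng{\boxdot}\Ng(\psi\wedge\Ng\chi_G)\big).
\]
Exactly one $\gamma_G$ holds at $x$, namely for the set $G$ of those $c$ that are below a successor of $x$. For this $G$, every consistent successor of $x$ falsifies $\chi_G$, and $x$ itself falsifies $\chi_G$ iff $x\in Z$. So the first disjunct says that $\psi\wedge\chi_G$ holds somewhere in $R[x]\setminus I$. The second says that $\psi\wedge\cn\chi_G$ holds somewhere in $R^=[x]\setminus I$. Together they express the required condition.

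In each case $\psi$ occurs under two antitone operators, so $\Diamond^\sharp$ is monotone.
\end{proof}

\begin{theorem}\label{thm:con}
Let $\con\in\Lambda$. Every $\mu$-formula that is preserved by $\Lambda$-simulations over finite models is equivalent to a formula of $\mu\lan_\Lambda$.
\end{theorem}
\begin{proof}
Write the formula $\phi$ in negation normal form, with free letters in $P$ and distinct bound variables outside $P$. For a subformula $\psi$, let $C_\psi$ be the set of $c\in\mo C$ such that Eloise wins the evaluation game for $\phi$ on $\mo C$ from $(\psi,c)$. Let the translation $\psi\mapsto\psi'$ fix letters, variables and constants, commute with $\wedge$, $\vee$, $\mu$ and $\nu$, and satisfy
\[
(\cn p)'=\Ng p,\qquad(\Diamond\psi)'=\Diamond^\sharp\psi'\vee\bigvee_{c\in C_\psi}\adm_c,\qquad(\Box\psi)'=\Ng\Big(\Diamond^\sharp\Ng\psi'\vee\bigvee_{c\notin C_\psi}\adm_c\Big).
\]
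Both modal clauses are monotone in $\psi'$, so $\phi'\in\mu\lan_\Lambda$.

The value of $\psi'$ outside $I$ depends only on the values of its variables outside $I$. We may therefore evaluate $\phi'$ in the restriction of $\mo M^\sharp$ to $W\setminus I$, treating the $\adm_c$ as letters. There $\Ng$ is negation and $\Diamond^\sharp$ is the diamond. The resulting game is the game for $\phi$ on $\mo M^\sharp$, except that a play entering $\mo C$ is stopped and awarded to the player who wins from that position. No play leaves $\mo C$, so this does not change the winner. Hence, for $x\notin I$,
\[
\mo M,x\Vdash\phi'\quad\text{iff}\quad\mo M^\sharp,x\Vdash\phi.
\]
If $\mo M$ is finite, then so is $\mo M^\sharp$, and by Lemma~\ref{lem:sharp} the right-hand side is equivalent to $\mo M,x\Vdash\phi$.

We claim that $\phi$ agrees on finite models, and hence on all models, with
\[
(\iota\vee\phi')\wedge\bigwedge\{\nb_c\mid\mo C,c\not\Vdash\phi\}.
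\]
If $\phi$ holds at $x$, then the first conjunct holds by the above and the second by preservation. Suppose $\phi$ fails at $x$. If $x\notin I$, the first conjunct fails. If $x\in I$, then $x$ is equivalent to some $c\in\mo C$. This $c$ falsifies $\phi$, so the second conjunct fails.
\end{proof}

\section{Inconsistency on its own}\label{sec:inc}

The connective $\inc$ is the classical negation of $\con$, but it behaves quite differently. We first show that preservation by $\{\inc\}$-simulations is decidable, and then that $\mu\lan_{\inc}$ misses a preserved formula.

\subsection{Deciding preservation}

\begin{theorem}\label{thm:incdec}
It is decidable whether a $\mu$-formula is preserved by $\{\inc\}$-simulations. If it is preserved over finite models, then it is preserved over all models.
\end{theorem}
\begin{proof}
First test whether the formula $\phi$ is equivalent to $\phi^{\{\sm\}}$. If not, then by Proposition~\ref{prop:neg} preservation fails for some $\{\sm\}$-simulation on a finite model, and this is also an $\{\inc\}$-simulation. So assume that $\phi$ is ascending for $\{\sm\}$, and let $\psi$ be a descending formula equivalent to $\cn\phi$. In both formulas, every diamond subformula is ascending and every modality changes the sort. Let $m\ge1$ bound their total number of diamond subformulas.

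We show that a counterexample, if there is one, can be found inside one fixed frame. Let $\Sigma=\{1,\dots,m\}\times\{0,\dots,m\}$. Each word $u\in\Sigma^*$ \emph{owns} worlds $x_u$, $y_{u,1},\dots,y_{u,m}$ and $z_{u,1},\dots,z_{u,m}$. The empty word $\lambda$ owns one further world $y_{\lambda,0}$. For a nonempty word, $y_{u(i,j),0}$ is another name for $z_{u,i}$. The edges are
\[
x_u\to y_{u,j}\quad(j\ge1),\qquad x_u\to z_{u,i},\qquad y_{u,j}\to x_{u(i,j)}\quad(j\ge0).
\]
Let $S$ consist of all pairs $(x_u,y_{u,j})$ with $j\ge0$. A \emph{standard counterexample} is a model on an induced subframe in which $S$ restricts to an $\{\inc\}$-simulation, $x_\lambda\Vdash\phi$ and $y_{\lambda,0}\Vdash\psi$.

Suppose $w\le v$, $w\Vdash\phi$ and $v\Vdash\psi$ in some model $\mo M$. Fix positional winning strategies for Eloise. At each world they select at most $m$ successors, which we call its \emph{witnesses}. We define a partial map $f$ from the frame to $\mo M$, starting with $f(x_\lambda)=w$ and $f(y_{\lambda,0})=v$.

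Assume that $f(x_u)\le f(y_{u,0})$ have been defined. List the witnesses of $f(x_u)$ that are above $f(x_u)$ as $f(y_{u,1}),f(y_{u,2}),\dots$, and the others as $f(z_{u,1}),f(z_{u,2}),\dots$. Whenever $f(z_{u,i})$ and $f(y_{u,j})$ are defined, (Sim$\inc$) provides a successor of $f(y_{u,j})$ below $f(z_{u,i})$. Take it as $f(x_{u(i,j)})$.

Pull the valuation back to the domain of $f$. Then $S$ preserves letters. It also satisfies (Sim$\inc$) at $(x_u,y_{u,j})$: a successor $y_{u,j'}$ meets the gluing condition, and a successor $z_{u,i}$ is matched by $x_{u(i,j)}$. In a play from $(\phi,x_\lambda)$ or $(\psi,y_{\lambda,0})$, ascending formulas are met only at the worlds $x_u$. So these are the only worlds at which Eloise must choose an edge, and there all her witnesses are available. As $f$ preserves edges, her strategies pull back along $f$. We have obtained a standard counterexample.

A candidate for a standard counterexample is coded by a labelling of the tree $\Sigma^*$ over a finite alphabet. The label of $u$ records which worlds owned by $u$ are present, and their letters. The frame and $S$ are MSO-definable in $2m+2$ copies of this tree, so the codes of standard counterexamples form an MSO-definable set. By Rabin's theorems~\cite{Rab69,Rab72}, emptiness of such a set is decidable, and if it is nonempty then it contains a tree with only finitely many distinct subtrees. The submodel generated by a world owned by $u$ is determined by its place among those worlds and by the subtree at $u$. So the corresponding model has finitely many bisimilarity classes, and its bisimulation quotient is a finite counterexample.
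\end{proof}

\subsection{A preserved formula that monotone fixpoints miss}

We measure how often gluing conditions are nested. Let $w\le_0v$ mean that every letter true at $w$ is true at $v$. Let $\le_{k+1}$ be the largest relation $S\subseteq{\le_0}$ such that, if $wSv$ and $s\in R[w]$, then $w\le_ks$ or $tSs$ for some $t\in R[v]$. These relations decrease with $k$. A formula has \emph{level $k$} if its truth set is closed upwards under $\le_k$ in every model.

\begin{lemma}\label{lem:level}
Every formula of $\mu\lan_{\inc}$ has level $k$ for some $k$.
\end{lemma}
\begin{proof}
Letters, constants, $\wedge$ and $\vee$ are clear. Suppose $\phi$ has level $k$, $w\Vdash\inc\phi$ and $w\le_{k+1}v$. Then $v\Vdash\phi$. Take $s\in R[w]$ falsifying $\phi$. Since $w\not\le_ks$, some $t\in R[v]$ has $t\le_{k+1}s$, and $t$ falsifies $\phi$. So $\inc\phi$ has level $k+1$.

Now let $\phi$ have level $k$ and be monotone in $X$. We claim that its fixpoints have level $k$. Making $X$ false everywhere only enlarges $\le_k$, so consider a model $\mo M$ in which $X$ is false everywhere. It suffices to show that $\phi(A)$ is closed under $\le_k$ whenever $A$ is.

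Build a model with worlds $(x,i,e)$, where $x\in W$, $i\in\{0,1\}$ and $e\in\{+,-\}$. It has an edge from $(x,i,e)$ to $(y,1-i,e)$ whenever $xRy$. Letters other than $X$ are copied from $x$. The letter $X$ holds at $(x,0,e)$ iff $x\in A$, at every $(x,1,+)$, and at no $(x,1,-)$. By induction on $j$,
\[
x\le_jy\quad\text{implies}\quad(x,0,+)\le_j(y,1,+)\ \text{ and }\ (x,1,-)\le_j(y,0,-).
\]
Indeed, pairs of either shape preserve $X$, and both alternatives in the definition of $\le_{j+1}$ lead to pairs of the same shape. Next,
\[
x\le_ky\quad\text{implies}\quad(x,0,+)\le_k(y,0,-)\ \text{ and }\ (x,1,-)\le_k(y,1,+).
\]
These pairs preserve $X$ because $A$ is closed. Matching successors exchanges the two shapes, while the gluing condition leads to pairs from the previous display.

Let $w\in\phi(A)$ and $w\le_kv$. Projection onto $W$ is a bounded morphism for the letters other than $X$. The truth set of $X$ contains the preimage of $A$ in the $+$ half, and is contained in it in the $-$ half. By monotonicity $(w,0,+)\Vdash\phi$. Hence $(v,0,-)\Vdash\phi$, and by monotonicity again $v\in\phi(A)$.
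\end{proof}

The following notation is also used in Section~\ref{sec:wild}. Fix letters $a_0$, $a_1$ and $h$, and read subscripts of $a$ modulo $2$. An edge $(x,y)$ is \emph{falling} if some $a_j$ is true at $x$ and false at $y$. It is \emph{rising} if some $a_j$ is false at $x$ and true at $y$. An edge may be both. We write $\Diamond_\downarrow,\Box_\downarrow$ and $\Diamond_\uparrow,\Box_\uparrow$ for the modalities of these edges, which are definable in basic modal logic. We also put
\[
\eta:=\Diamond_\downarrow\cn h,\qquad\qquad\Diamond_{\not\le}A:=\{x\mid x\not\le s\text{ for some }s\in R[x]\cap A\}.
\]

\begin{lemma}\label{lem:edges}
Let $w\le v$.
\begin{enumerate}
\item[(a)] If $\inc\in\Lambda$ and $(w,s)$ is falling, then there is a falling edge $(v,t)$ with $t\le s$. Hence $\Diamond_\downarrow$ maps downsets to upsets, and $\Box_\downarrow$ maps upsets to downsets.
\item[(b)] If $\dtr\in\Lambda$ and $(v,t)$ is rising, then there is a rising edge $(w,s)$ with $t\le s$. Hence $\Diamond_\uparrow$ maps upsets to downsets, and $\Box_\uparrow$ maps downsets to upsets.
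\item[(c)] If $\inc\in\Lambda$, then $\Diamond_{\not\le}$ maps downsets to upsets.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the letter $a_j$ shows that $w\not\le s$. So (Sim$\inc$) gives $t\in R[v]$ with $t\le s$, and $a_j$ is true at $v$ and false at $t$. Item (b) is dual. For (c), let $s\in R[w]\cap A$ with $w\not\le s$, and take $t\in R[v]$ with $t\le s$. Then $t\in A$, and $v\not\le t$ by transitivity.
\end{proof}

In particular, if $\inc\in\Lambda$ then $\eta$ defines an upset. Also $\cn h\vee\Box h$, being the negation of $\inc h$, then defines a downset.

\begin{definition}\label{def:grid}
The model $\mo G$ has worlds $(j,i)\in\mathbb N\times\mathbb N$, with \emph{row edges} $(j,i)\to(j,i+1)$ and further edges $(j,1)\to(j+1,0)$. The letters true at $(j,i)$ are $a_{j+i}$, and $h$ if $i\ge2$. For each $j$, let $B_j$ consist of the pairs
\[
\big((j,2m+1),\,(j+1,2m)\big)\quad\text{and}\quad\big((j+1,2m+1),\,(j,2m+2)\big)\qquad(m\in\mathbb N).
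\]
\end{definition}

Row edges are both falling and rising, and the other edges are neither. Inspection shows:
\begin{enumerate}
\item[($*$)] If $(w,v)\in B_j$, then $w\le_0v$ and $v$ has exactly one successor $t$. The row successor $s$ of $w$ satisfies $(t,s)\in B_j$. Any other successor $s$ of $w$ satisfies $(w,s)\in B_j\cup B_{j+1}$.
\end{enumerate}

\begin{theorem}\label{thm:incfail}
Some $\mu$-formula is preserved by $\{\inc\}$-simulations but is not equivalent to any formula of $\mu\lan_{\inc}$, even over finite models.
\end{theorem}
\begin{proof}
Let $\gamma:=\Diamond_\downarrow(\cn h\vee\Box h)$, which defines an upset, and put
\[
\zeta(Y):=\eta\vee(\gamma\wedge\Diamond Y),\qquad\qquad\sigma:=\mu Y.\,\cn h\wedge\Box_\downarrow\zeta(Y).
\]
The formula we want is $\zeta(\sigma)$. Note that it entails $\Diamond\cn h$.

A world $y$ satisfying $\gamma\wedge\cn\eta$ has a falling edge to a world satisfying $\Box h$, where $\zeta(\sigma)$ fails. So $y\not\Vdash\sigma$. If $A$ is a downset of worlds satisfying $\sigma$, then $y$ is therefore below no member of $A$. It follows that $\zeta(A)=\eta\cup(\gamma\cap\Diamond_{\not\le}A)$, which is an upset. By induction, all approximants of $\sigma$ are downsets, and $\zeta(\sigma)$ defines an upset.

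Next, restrict $\mo G$ to the rows $0,\dots,n$ and the world $(n+1,0)$. That world has no successors and satisfies $\sigma$. By downward induction on $j\le n$, we find that $\zeta(\sigma)$ holds at $(j,1)$ and $\sigma$ at $(j,0)$. But $\zeta(\sigma)$ fails at $(0,2)$. By ($*$) and induction on $k$, we have $B_j\subseteq{\le_k}$ whenever $j+k<n$. Taking $n=k+1$ gives $(1,1)\le_k(0,2)$. So $\zeta(\sigma)$ does not have level $k$ for any $k$. Lemma~\ref{lem:level} and the finite model property complete the proof.
\end{proof}

\section{Inconsistency together with determinedness}\label{sec:wild}

With both halves of Lemma~\ref{lem:edges} available, a choice of successor can be passed along an entire zigzag $x_0\le x_1\ge x_2\le\cdots$. We use this to construct a formula whose failure of preservation forces a tiling. Ordered labels are used in a related way in Kuperberg's undecidability proof for positive first-order logic on words~\cite{Kup21}.

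A \emph{tiling system} $\mathcal T=(T,H,V,T_0)$ consists of a finite set $T$, relations $H,V\subseteq T\times T$ and a subset $T_0\subseteq T$. A \emph{tiling} is a map $\tau:\mathbb N\times\mathbb N\to T$ with $(\tau(j,m),\tau(j,m+1))\in H$ and $(\tau(j,m),\tau(j+1,m))\in V$ for all $j,m$. It is \emph{recurring} if $\tau(j,0)\in T_0$ for infinitely many $j$, and \emph{periodic} if it is periodic in both arguments. We use two classical results.
\begin{enumerate}
\item[(T1)] The existence of a recurring tiling is $\Sigma^1_1$-complete~\cite{Har85}.
\item[(T2)] The systems with no tiling and those with a periodic tiling are recursively inseparable~\cite{GK72}; see also \cite[Section~3.1]{BGG97}.
\end{enumerate}

\begin{definition}
Given $\mathcal T$, take letters $p_{d,r}$ for $d\in T$ and $r\in\mathbb Z/4$. Let $U_{d,r}$ and $D_{d,r}$ be the greatest solution of
\begin{align*}
U_{d,r}&=a_{r+1}\wedge p_{d,r}\wedge\Diamond_\downarrow D^+_{d,r}\wedge\Box_\uparrow D^+_{d,r},\\
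D_{d,r}&=\cn a_{r+1}\wedge\bigwedge_{(e,d)\notin V}\cn p_{e,r-1}\wedge(\cn h\vee\Box h)\wedge\Diamond_\uparrow U_{d,r}\wedge\Box_\downarrow U_{d,r},
\end{align*}
where $D^+_{d,r}$ abbreviates $\bigvee_{(d,e)\in H}D_{e,r}$. For tuples $X$ and $Y$ of variables indexed by $T\times\mathbb Z/4$, let
\[
F_{d,r}(X,Y):=\cn h\wedge D_{d,r}\wedge\Box_\downarrow\Big(\eta\vee\Diamond\Big(\bigvee_{e\in T_0}X_{e,r+1}\vee\bigvee_{e\in T}Y_{e,r+1}\Big)\Big),
\]
and let $Q$ be the tuple $\nu X.\mu Y.F(X,Y)$. Finally, put
\[
\phi_{\mathcal T}:=\bigvee_{d,r}\ U_{d,r}\wedge\Big(\eta\vee\Diamond\bigvee_{e\in T}Q_{e,r+1}\Big).
\]
\end{definition}

Simultaneous fixpoints can be eliminated, so $\phi_{\mathcal T}$ is a $\mu$-formula computable from $\mathcal T$. Intuitively, tile $d$ in a row numbered $r$ modulo $4$ occupies a $D_{d,r}$-world followed by a $U_{d,r}$-world. The formulas $Q_{d,r}$ mark the beginning of a row.

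\begin{lemma}\label{lem:tiling-counter}
If $\mathcal T$ has a recurring tiling, then $\phi_{\mathcal T}$ is not preserved by $\{\inc,\fr,\dtr\}$-simulations. If this tiling is also periodic, then preservation fails over finite models.
\end{lemma}
\begin{proof}
Let $\tau$ be the tiling. Expand $\mo G$ by making $p_{\tau(j,m),j}$ true at $(j,2m+1)$, at $(j+1,2m)$, and at $(j-1,2m+2)$ if $j\ge1$. Then $B=\bigcup_jB_j$ preserves the new letters. By ($*$) it satisfies (Sim$\inc$) and (Sim$\fr$), hence also (Sim$\dtr$).

The letters $p_{e,r}$ true at $(j,2m)$ come from rows $j-1$ and $j+1$, which differ modulo $4$. So the only one with $r=j-1$, if there is one, has $e=\tau(j-1,m)$. It follows by coinduction that $(j,2m)\Vdash D_{\tau(j,m),j}$ and $(j,2m+1)\Vdash U_{\tau(j,m),j}$.

Let $X_{d,r}=\{(j,0)\mid\tau(j,0)=d\text{ and }j\equiv r \bmod 4\}$. Each $(j,0)$ lies in the corresponding component of $\mu Y.F(X,Y)$, by induction on the distance to the next $j'>j$ with $\tau(j',0)\in T_0$. Hence $X\subseteq Q$, and $\phi_{\mathcal T}$ holds at $(1,1)$. But $\phi_{\mathcal T}$ entails $\Diamond\cn h$, so it fails at $(0,2)$, although $((1,1),(0,2))\in B$.

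Suppose $\tau$ has period $N$ in both arguments. Then $(j,i)$ is bisimilar to $(j+4N,i)$ for $j\ge1$, and to $(j,i+2N)$ for $i\ge2$. So the bisimulation quotient is a finite counterexample.
\end{proof}

In the next two lemmas, $\le$ refers to the type $\{\inc,\dtr\}$.

\begin{lemma}\label{lem:key}
Suppose that in some model $y\Vdash U_{d,r}\wedge\cn\eta$, $s\Vdash Q_{e,r+1}$ and $y\le s$. Then $\mathcal T$ has a recurring tiling.
\end{lemma}
\begin{proof}
We have $Q=\mu Y.F(Q,Y)$. The \emph{rank} of a world in a component of $Q$ is the stage at which it enters that component in the approximation of this least fixpoint. We choose worlds $x_{j,i}$ for $(j,i)\neq(0,0)$, and tiles $\tau(j,m)$, such that:
\begin{enumerate}
\item[(1)] $x_{j,2m}\Vdash D_{\tau(j,m),r+j}$ and $x_{j,2m+1}\Vdash U_{\tau(j,m),r+j}$; moreover $x_{j,i}Rx_{j,i+1}$ and $(\tau(j,m),\tau(j,m+1))\in H$;
\item[(2)] of $x_{j,i+1}$ and $x_{j+1,i}$, the one whose second index is odd is below the other;
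\item[(3)] $x_{j,1}\not\Vdash\eta$ and $x_{j+1,0}\Vdash Q_{\tau(j+1,0),r+j+1}$.
\end{enumerate}
By (1) and the letter $a_{r+j+1}$, the edge from $x_{j,i}$ to $x_{j,i+1}$ is falling when $i$ is odd and rising when $i$ is even.

We proceed by induction on $j+i$, starting with $x_{0,1}=y$, $x_{1,0}=s$, $\tau(0,0)=d$ and $\tau(1,0)=e$. Suppose the worlds with $j+i\le n$ have been chosen, where $n\ge1$.

\smallskip\noindent\textit{Extending the existing rows.}
The diamond conjunct of $U$ or $D$ at $x_{0,n}$ supplies $x_{0,n+1}$ as in (1). For $j=0,\dots,n-1$ in turn, let $i=n-1-j$, so that $x_{j,i+2}$ has just been chosen.

If $i$ is even, then $x_{j,i+1}\le x_{j+1,i}$ and the edge from $x_{j,i+1}$ to $x_{j,i+2}$ is falling. Lemma~\ref{lem:edges}(a) gives a falling edge from $x_{j+1,i}$ to some $x_{j+1,i+1}\le x_{j,i+2}$. The conjunct $\Box_\downarrow U$ at $x_{j+1,i}$ ensures (1).

If $i$ is odd, then $x_{j+1,i}\le x_{j,i+1}$ and that edge is rising. Lemma~\ref{lem:edges}(b) gives a rising edge from $x_{j+1,i}$ to some $x_{j+1,i+1}\ge x_{j,i+2}$. The conjunct $\Box_\uparrow D^+$ at $x_{j+1,i}$ supplies the next tile and ensures (1).

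\smallskip\noindent\textit{Starting a new row.}
We now have $x_{n,1}\le x_{n-1,2}$. Since $x_{n-1,1}\not\Vdash\eta$, the world $x_{n-1,2}$ satisfies $h$. Being a $D$-world, it then satisfies $\Box h$ and falsifies $\eta$. As $\eta$ defines an upset, $x_{n,1}\not\Vdash\eta$.

The edge from $x_{n,0}$ to $x_{n,1}$ was chosen falling. By the definition of $F$, the world $x_{n,1}$ therefore has a successor $x_{n+1,0}\Vdash Q_{e',r+n+1}$ such that either $e'\in T_0$ or its rank is smaller than that of $x_{n,0}$. Put $\tau(n+1,0)=e'$. The new world falsifies $h$, so no successor of $x_{n-1,2}$ is below it. Thus (Sim$\inc$), applied to $x_{n,1}\le x_{n-1,2}$, forces the gluing condition $x_{n,1}\le x_{n+1,0}$. This completes the induction.

\smallskip
By (2) we have $x_{j,2m+1}\le x_{j+1,2m}$, so the latter world satisfies $p_{\tau(j,m),r+j}$. It also satisfies $D_{\tau(j+1,m),r+j+1}$, whence $(\tau(j,m),\tau(j+1,m))\in V$. So $\tau$ is a tiling. It is recurring because ranks cannot decrease forever.
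\end{proof}

\begin{lemma}\label{lem:no-tiling}
If $\mathcal T$ has no recurring tiling, then $\phi_{\mathcal T}$ is preserved by $\{\inc,\dtr\}$-simulations.
\end{lemma}
\begin{proof}
Fix a model. By Lemma~\ref{lem:edges} and induction on approximants, each $U_{d,r}$ is an upset and each $D_{d,r}$ is a downset. Let $F'$ be the monotone operator obtained from $F$ by replacing its displayed $\Diamond$ with $\Diamond_{\not\le}$. It maps tuples of downsets to tuples of downsets, so $Q':=\nu X.\mu Y.F'(X,Y)$ consists of downsets. Clearly $Q'\subseteq Q$.

A falling edge from a $D_{d,r}$-world leads to a $U_{d,r}$-world. If this world falsifies $\eta$, then by Lemma~\ref{lem:key} it is below no world of any $Q_{e,r+1}$. Hence $F'(X,Y)=F(X,Y)$ whenever $X,Y\subseteq Q$. So $\mu Y.F'(Q,Y)$ has the same approximants as $\mu Y.F(Q,Y)=Q$, which gives $Q\subseteq Q'$.

Thus $Q$ consists of downsets. By Lemma~\ref{lem:key} again, the displayed $\Diamond$ in $\phi_{\mathcal T}$ may be replaced by $\Diamond_{\not\le}$. So $\phi_{\mathcal T}$ defines an upset.
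\end{proof}

\begin{theorem}\label{thm:wild}
Let $\Lambda$ be $\{\inc,\dtr\}$, $\{\inc,\fr\}$ or $\{\inc,\fr,\dtr\}$. The set of $\mu$-formulas preserved by $\Lambda$-simulations is $\Pi^1_1$-hard. The set of those preserved over finite models is not recursively enumerable.
\end{theorem}
\begin{proof}
Every $\{\inc,\fr,\dtr\}$-simulation is a $\Lambda$-simulation, and every $\Lambda$-simulation is an $\{\inc,\dtr\}$-simulation. By Lemmas~\ref{lem:tiling-counter} and~\ref{lem:no-tiling}, $\phi_{\mathcal T}$ is preserved iff $\mathcal T$ has no recurring tiling. Now apply (T1).

For finite models, take $T_0=T$. Then $\phi_{\mathcal T}$ is preserved over finite models if there is no tiling, and is not if there is a periodic one. By (T2), preservation over finite models is undecidable. Its complement is recursively enumerable, by searching for a finite counterexample, so it is not itself recursively enumerable.
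\end{proof}

\section{Relative characterization results}\label{sec:main}

We can now give the classification.

\begin{definition}
The types $\{\inc,\dtr\}$, $\{\inc,\fr\}$, $\{\inc,\fr,\dtr\}$, $\{\sm,\dtr\}$ and $\{\sm,\inc,\dtr\}$ are \emph{wild}. The types $\{\inc\}$ and $\{\dtr\}$ are \emph{borderline}. The other 57 types are \emph{tame}. A language \emph{captures} the $\Lambda$-preserved fragment of MSO if it defines exactly the same properties of pointed models as the MSO-formulas preserved by $\Lambda$-simulations.
\end{definition}

\begin{theorem}[Second-order characterization]\label{thm:main}
The following hold over all Kripke models, and also over finite Kripke models.
\begin{enumerate}
\item[(a)] If $\Lambda$ is tame, then $\mu\lan_\Lambda$ captures the $\Lambda$-preserved fragment of MSO.
\item[(b)] If $\Lambda$ is borderline, then $\mu\lan_\Lambda$ does not capture it, but a decidable set of $\mu$-formulas does.
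\item[(c)] If $\Lambda$ is wild, then no recursively enumerable set of $\mu$-formulas captures it. In particular, $\mu\lan_\Lambda$ does not.
\end{enumerate}
Moreover, if $\Lambda$ is not wild, then preservation of a $\mu$-formula is decidable and is equivalent to its preservation over finite models.
\end{theorem}
\begin{proof}
By (JW), every preserved MSO-formula is equivalent to a preserved $\mu$-formula, in either setting. So it suffices to consider $\mu$-formulas.

Let $\Lambda$ be tame and let $\phi$ be preserved over finite models. We claim that $\phi$ is equivalent to a formula of $\mu\lan_\Lambda$. If $\Lambda$ contains $\con$ or $\und$, this is Theorem~\ref{thm:con} or its dual. Otherwise, tameness means that $\inc$ occurs in $\Lambda$ only together with $\sm$, and $\dtr$ only together with $\fr$. Then $\Lambda$ has the same simulations as $\Lambda\cap\{\sm,\fr\}$, and Proposition~\ref{prop:neg} applies. With Proposition~\ref{prop:adeq}, this proves (a) and the transfer from finite to arbitrary models. To decide preservation, search simultaneously for an equivalent $\mu\lan_\Lambda$-formula and for a finite counterexample.

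For borderline types, use Theorems~\ref{thm:incdec} and~\ref{thm:incfail} with Remark~\ref{rem:dual}. The decidable set in (b) is the set of all preserved $\mu$-formulas.

For (c), suppose that a recursively enumerable set of $\mu$-formulas captured the fragment. Searching it for an equivalent of a given $\mu$-formula would semidecide preservation. This contradicts Theorem~\ref{thm:wild} or its dual.
\end{proof}

Over all models, leaving the $\mu$-calculus does not help.

\begin{corollary}
Let $\Lambda$ be wild. No language with a recursively enumerable set of formulas and a decidable satisfaction relation on finite models captures the $\Lambda$-preserved fragment of MSO over all models.
\end{corollary}
\begin{proof}
Each formula of such a language would be equivalent to a preserved $\mu$-formula. By the finite model property, a $\mu$-formula would then be preserved iff some formula of the language agrees with it on all finite models (with finitely many nonempty truth sets). This is a $\Sigma^0_2$ condition, which contradicts $\Pi^1_1$-hardness.
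\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined, for every restorative similarity type, whether its Van Benthem theorem extends to monadic second-order logic. The answer does not follow the strength of the language: along the chain $\emptyset\subset\{\inc\}\subset\{\inc,\dtr\}\subset\{\inc,\dtr,\con\}$, the types are tame, borderline, wild and tame again. Three questions remain.

\paragraph{A grammar for the borderline types.}
The syntax in Theorem~\ref{thm:main}(b) is given by a decision procedure. We do not know a natural recursion principle that generates it. By Theorem~\ref{thm:incfail}, it would have to go beyond fixpoints of monotone $\mu\lan_\Lambda$-formulas.

\paragraph{Complexity.}
We have not determined the complexity of preservation for the 59 decidable types. Nor have we shown that the $\Pi^1_1$ lower bound for the wild types is tight.

\paragraph{Other combined modalities.}
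The same questions can be asked for the combined modalities of \cite[Section~9]{GMS25} and the bundled modalities of~\cite{DY26}. Non-contingency is a natural next case, since its gluing condition compares two successors with each other.

\end{document}
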